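# Pointwise Regression Estimation under Unobserved Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

Wavelet estimators of a regression function from a sample with density proportional to $\omega g$ require the multiplicative noise $\omega$ to be known. Here $\omega$ is an unobserved stationary random field or measure with finite dependence range, and one realization of it is shared by the whole sample. The observations are independent given $\omega$, and $g$ is a positive density of Hölder smoothness $s\ge1$ on the unit cube of $\mathbb R^{d+1}$. Divide the cube into cells at the scale of the noise, assumed known, and let $M_n$ be the number of occupied cells.

We construct an estimator from waiting times that knows neither the noise law nor $s$. With probability tending to one, its pointwise error is at most $3(\ln n)^2M_n^{-s/(2s+d)}$ whenever $M_n$ exceeds a power of $\ln n$. The bound is uniform over noise laws and needs no moments. Under a tightness condition on the total mass, it is optimal up to the logarithm for every noise with a lognormal factor, however small. For white noise of the Thorin class with known law, we find the exact optimal rate and a necessary and sufficient condition for consistency. The rate is $n^{-\alpha s/(2s+d)}$ for $\alpha$-stable noise, while gamma noise admits no consistent estimator.

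## 1. Introduction

Let $(U,V)$ have density $g$ on $Q=[0,1)^d\times[0,1)$, and let $\rho$ be a known function. The object of interest is the regression function

$$r(x)=\mathbb E[\rho(V)\mid U=x]=\frac{\int_0^1\rho(y)g(x,y)\,dy}{\int_0^1 g(x,y)\,dy}.\tag{1}$$

In the model with multiplicative noise, the observations $Z_i=(X_i,Y_i)$, $1\le i\le n$, follow instead the density

$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad \mu=\int_Q\omega g.\tag{2}$$

Global errors of wavelet estimators in this model were studied by Chaubey et al. [1], Chesneau and Shirazi [2], and Kou and Liu [3]. Chen and Kou [4] obtained pointwise rates for strong mixing data. All these estimators divide by $\omega(X_i,Y_i)$, so the noise must be known. We ask what can be recovered when it is not.

Nothing can be recovered if $\omega$ is arbitrary. We take it to be a noise in the usual sense: random, stationary and of short range. Since it is drawn only once, further sampling does not average it out, and a few high peaks may carry most of the sample.

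The closest work concerns random distribution shift. Jeong and Rothenhäusler [5] perturb a law by random weights of finite variance. Lyubarskaja and Rothenhäusler [6] prove pointwise upper and lower bounds for regression under centered random perturbations of the conditional law. In both papers the noise acts through an inflation of the variance. Separating a trend from clustering is also a known difficulty for spatial point processes [7]. Quasi-invariance of the gamma process and related subordinators [8, 9] gives examples where $g$ cannot be recovered. The number of distinct values in a sample is a classical subject [10], and it governs the estimation of the index of a Pitman–Yor process [11].

We show that in model (2) the effective sample size is, up to logarithms and under the conditions below, the number of occupied cells. The variance of the noise does not determine it. To our knowledge, neither this result nor the exact rates of Theorem 5 have been obtained before.

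The method is to wait, in each small box, until a fixed number of distinct cells has been occupied. The reciprocal of this time is approximately $g$ multiplied by a variable whose unknown law is the same in every box. The mean of that variable then cancels in (1). This combines Haldane's inverse sampling [12] with the time-scaling property of duration models with unobserved heterogeneity [13].

*1.1. Noise and Assumptions.* Put $D=d+1$ and $z=(x,y)$. We allow $\omega$ to be a measure, in which case (2) means $f(dz)=g(z)\omega(dz)/\mu$.

*Definition 1.* A *noise* is a locally finite random measure $\omega$ on $\mathbb R^D$, with $\omega(Q)>0$ almost surely, of one of the following kinds.

(a) *Noise of mesh* $\ell\in\{1,1/2,1/4,\dots\}$. The *cells* are the cubes $\ell(m+[0,1)^D)$, $m\in\mathbb Z^D$. The law of $\omega$ is invariant under $\ell\mathbb Z^D$. Its restrictions to two unions of cells at distance at least $R\ell$ are independent, where $R\ge1$ is an integer.

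(b) *White noise*, of mesh $0$. The cells are single points, and $\omega=b_0\,dz+\sum_iw_i\delta_{z_i}$. Here $b_0\ge0$, the points $(z_i,w_i)$ form a Poisson process of intensity $dz\,\nu(dw)$, and $\int\min(1,w)\nu(dw)<\infty$.

A Poisson process of conditional intensity $t\omega$ occupies on average

$$\Lambda(t)=b_0t+\int(1-e^{-tw})\,\nu(dw)$$

cells of $Q$. In case (a), $b_0=0$ and $\nu$ is $\ell^{-D}$ times the law of the mass of a cell. The function $\Lambda$ is increasing and concave, and $\Lambda'$ is log-convex. In particular,

$$\min(1,a)\Lambda(t)\le\Lambda(at)\le\max(1,a)\Lambda(t).\tag{3}$$

Since $t\Lambda'(t)$ is the expected number of cells hit exactly once, we call $\eta(t)=t\Lambda'(t)/\Lambda(t)\in(0,1]$ the *singleton share*.

The noise may depend on $n$. Conditions C1–C3 are always assumed, and C4 and C5 only where stated.

*C1.* Given $\omega$, the $Z_i$ are independent with law $f$. The function $\rho$ is bounded and not almost everywhere constant.

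*C2.* The density $g$ belongs to the class $\mathcal G(s,H)$ of Section 1.2, with $s\ge1$ and known $H>1$.

*C3.* The measure $\omega$ is a noise of known mesh, and $R$ does not depend on $n$.

*C4.* The sequence $\ln\omega(Q)$ is bounded in probability, and $\Lambda(n)\to\infty$.

*C5.* There is a fixed $\eta_0>0$ such that $\eta(t)\ge\eta_0$ whenever $1\le\Lambda(t)\le\Lambda(\infty)/2$.

Multiplying $\omega$ by a constant does not change (2), so C4 need only hold after rescaling. Every fixed white noise satisfies C4.

*1.2. Piecewise Polynomials and Hölder Space.* Let $\|g\|_{C^s}$ be the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Define

$$\mathcal G(s,H)=\{g\text{ a density on }Q:\ H^{-1}\le g\le H,\ \|g\|_{C^s}\le H\},\qquad \beta=\beta(s)=\frac{s}{2s+d}.$$

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both directions hold. Unless stated otherwise, constants depend only on $d,H,R,\rho$ and an upper bound for $s$.

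For dyadic $h$, let $\mathcal V_h$ consist of the functions that are polynomials of degree less than $s$ on each dyadic cube of side $h$. Let $P_h(z,z')$ be the kernel of the orthogonal projection onto $\mathcal V_h$. For dyadic $b\le h$, call the dyadic cubes $B\subset Q$ of side $b$ *boxes*, and let $z_B$ be the lower corner of $B$. Given numbers $W=(W_B)$, let $S_hW\in\mathcal V_h$ be the least squares fit to the pairs $(z_B,W_B)$.

**Lemma 2.** *On each dyadic cube of side $h$ the following hold.*

*(i) If $T$ is the Taylor polynomial of $g$ of degree $\lceil s\rceil-1$ at the corner, then $|g-T|\lesssim h^s$ and $\operatorname{Lip}(g-T)\lesssim h^{s-1}$.*

*(ii) If $u\in\mathcal V_h$, then $h\operatorname{Lip}(u)\lesssim\sup|u|$, and $\sup|u|$ is comparable to the maximum of $|u|$ over a bounded number of fixed points.*

*(iii) $|P_h|\lesssim h^{-D}$. If $h/b$ is large enough, $S_h$ reproduces $\mathcal V_h$, and $S_hW(z)$ is a combination of the $(h/b)^D$ values in the cube with weights $O((b/h)^D)$.*

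These standard facts follow from Taylor's formula, equivalence of norms in finite dimension, and convergence of the rescaled discrete Gram matrix to a positive definite limit.

## 2. Estimators and Theorems

Fix $x\in[0,1)^d$. Put $L=2D(D+2)$ and $\gamma=1/L$. Independently of the data, generate the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit Poisson process and an independent uniform variable $\xi$ on $[0,1]$.

For $K\ge1$, let $b,h_1,h$ be the largest powers of $2$ not exceeding

$$K^{-(1-\gamma)/D},\qquad K^{-1/(2s+D)},\qquad K^{-1/(2s+d)},$$

respectively, and let $k=\lceil Kb^D\rceil$. Given a positive function $u$, assign to each observation $Z_i\in B$ the time $\Gamma_iu(Z_i)/u(z_B)$. Let $T_B(u)$ be the first time at which the observations in $B$ occupy $k$ distinct cells, and put $W_B(u)=1/T_B(u)$. Define

$$\hat g_0=1,\qquad \hat g_{l+1}=S_{h_1}W(\hat g_l)\quad(0\le l<L),\qquad \hat g=S_hW(\hat g_L).\tag{4}$$

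The iterations correct for the variation of $g$ inside a box. Let $\hat r_{K,s}(x)$ be the ratio (1) with $\hat g$ in place of $g$, truncated to $[-\|\rho\|_\infty,\|\rho\|_\infty]$. Set it to $0$ if $K<1$ or if a step is undefined.

With $M_n$ the number of cells occupied by $Z_1,\dots,Z_n$, put

$$\hat\jmath=\Big\lfloor\log_2\frac{M_n}{8H^2}\Big\rfloor,\qquad \hat K=2^{\hat\jmath+\xi},\qquad \hat r_s=\hat r_{\hat K,s}.\tag{5}$$

If only $s\le\bar s$ is known, we use Lepski's method [14]. For $s_i=1+i/\ln n\le\bar s$, $i\ge0$, let $I_i$ be the closed interval with center $\hat r_{s_i}(x)$ and radius $(\ln n)^2M_n^{-\beta(s_i)}$. Let $\hat r^{\rm ad}(x)$ be the midpoint of the last nonempty intersection $I_0\cap\dots\cap I_i$.

Rates are understood in probability, as in Stone [15]. An estimator $\hat r$ *attains* $\epsilon_n$ if

$$\lim_{v\to\infty}\limsup_{n\to\infty}\sup_{g\in\mathcal G(s,H)}\mathbb P\big(|\hat r(x)-r(x)|>v\epsilon_n\big)=0.$$

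We call $\epsilon_n$ a *lower rate* if, for some $c>0$ and all large $n$,

$$\inf_{\hat r}\sup_{g\in\mathcal G(s,H)}\mathbb P\big(|\hat r(x)-r(x)|\ge c\epsilon_n\big)\ge\tfrac14 .$$

The infimum includes estimators that know the noise law. A lower rate that is attained is *optimal*.

**Theorem 3.** *Assume C1–C3.*

*(i) If $s\le\bar s$, then for every noise and $n\ge3$,*

$$\mathbb P\Big(M_n\ge(\ln n)^{13L}\ \text{ and }\ |\hat r^{\rm ad}(x)-r(x)|>3(\ln n)^2M_n^{-\beta}\Big)\lesssim(\ln n)^{-1/2}.$$

*The constant does not depend on the law or the mesh of the noise.*

*(ii) Under C4, $\ln(M_n/\Lambda(n))$ is bounded in probability, uniformly in $g$. Under C4 and C5, $\hat r_s$ attains $\Lambda(n)^{-\beta}$.*

Fix any $\sigma>0$. We say that $\omega$ has a *lognormal factor* if $\omega=e^G\omega^\circ$, where $\omega^\circ$ is an arbitrary noise of the same mesh and $G$ is as follows. For mesh $\ell>0$,

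$$G(z)=\sum_{m\in\mathbb Z^D}G_m\varphi_m(z),\qquad\varphi_m(z)=\varphi(z/\ell-m),$$

where $\varphi$ is the tensor cardinal B-spline of degree $\lceil s\rceil+1$. For white noise, each atom is multiplied by its own $e^{G_m}$ and the diffuse part is unchanged. In both cases the $G_m$ are independent $N(0,\sigma^2)$ variables, independent of $\omega^\circ$.

**Theorem 4.** *Assume C1–C4. If $\omega$ has a lognormal factor, then $\Lambda(n)^{-\beta}$ is a lower rate. If C5 also holds, this rate is optimal.*

The last theorem removes both the logarithm and C5 for a large class of white noises. A white noise is of the *Thorin class* [16] if

$$\nu(dw)=\frac{dw}{w}\int_0^\infty e^{-wv}\,\mathcal U(dv),\qquad\text{equivalently}\qquad\Lambda(t)=b_0t+\int_0^\infty\ln(1+t/v)\,\mathcal U(dv),$$

for a measure $\mathcal U$. For such a noise define

$$N(n)=\int_0^n\frac{\big(\Lambda'(t)+t\Lambda''(t)\big)^2}{\Lambda'(t)}\,dt.\tag{6}$$

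**Theorem 5.** *Assume C1 and C2, and let $\omega$ be a fixed white noise of the Thorin class with known law. If $N(\infty)=\infty$, the optimal rate is $N(n)^{-\beta}$. If $N(\infty)<\infty$, no estimator of $r(x)$ is consistent at every $g\in\mathcal G(s,H)$.*

*Remark 6.* Formula (6) gives the following, with $0<\alpha<1$.

| Noise | $\Lambda(t)$ | $N(n)$ |
|---|---|---|
| none | $t$ | $n$ |
| stable | $t^\alpha$ | $\alpha^2n^\alpha$ |
| tempered stable | $(1+t)^\alpha-1$ | $\asymp n^\alpha$ |
| gamma | $\ln(1+t)$ | $\le1/2$ |

In the first three rows, $\hat r_s$ is optimal without knowing the noise law. The last row agrees with [8] and shows that $M_n\to\infty$ alone does not ensure consistency. Tempered stable and gamma noise can be given the same mean and covariance, so these two moments do not determine the rate.

For $\mathcal U(dv)=v^{-1}(\ln v)^{a-1}\mathbf 1_{\{v>e\}}dv$, the order of $N(n)$ is $(\ln n)^{a-1}$ if $a>1$, $\ln\ln n$ if $a=1$, and $1$ if $0<a<1$.

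*Remark 7.* Let $\omega(z)$ be proportional to $\omega^*(z/\ell)$, where $\ell\to0$ and $\omega^*$ is a fixed positive random field that is a noise of mesh $1$. Then (2) is an ordinary density. Let $w^*$ be the mass of a cell under $\omega^*$.

If $\mathbb Ew^*<\infty$, then $\Lambda(n)\asymp\min(n,\ell^{-D})$. If $\mathbb P(w^*>t)\sim ct^{-\alpha}$ with $0<\alpha<1$, then after rescaling $\Lambda(n)\asymp\min(n^\alpha,\ell^{-D})$. Condition C4 follows from the law of large numbers or the stable limit theorem on independent subgrids. Condition C5 holds because the singleton share of $\omega^*$ tends to $1$ or $\alpha$ at zero. So $\hat r_s$ attains $\Lambda(n)^{-\beta}$ in both cases, and this is optimal if there is a lognormal factor.

*Remark 8.* Two simpler procedures fail under stable noise. The first averages $\rho(Y_i)$ over the $X_i$ in a deterministic window that is nonempty with probability tending to one. If $g=1$, the $y$-coordinates of the atoms are independent and uniform. By Jensen's inequality, the mean squared error is at least $\operatorname{Var}(\rho(V))\,\mathbb E\sum_j\pi_j^2-o(1)$, where the $\pi_j$ are the normalized masses in the window. This expectation is $1-\alpha$ for every window [17].

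The second deletes repeated observations. The remaining values have intensity proportional to $g^\alpha$, which in general has a different regression function.

*Remark 9.* Our setting does not contain that of [4]. We assume smoothness of the joint density, a bounded response and conditional independence, and we bound the error in probability. The powers of $\ln n$ in Theorem 3 have not been optimized.

## 3. Auxiliary Results

We use the marking and mapping theorems for Poisson processes [18]. Extend the sample to an infinite sequence and put $t_i=\Gamma_i/\mu$. Given $\omega$, the process $\Pi=\{(Z_i,t_i)\}$ is Poisson with intensity $g(z)\omega(dz)\,dt$. Consequently,

$$\Pi^*=\{(Z_i,t_ig(Z_i))\}\quad\text{has conditional intensity }\omega(dz)\,dt.$$

Let $M$ count the cells of a fixed union of cells that are occupied by $\Pi$ or $\Pi^*$ by a fixed time. For white noise, $M$ is Poisson. Otherwise it is a sum of $(R+1)^D$ sums of independent indicators. In both cases Bernstein's inequality gives

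$$\mathbb P(|M-\mathbb EM|\ge v)\lesssim\exp\Big(-\frac{cv^2}{\mathbb EM+v}\Big).\tag{7}$$

**Lemma 10.** *Let $K=\Lambda(\lambda)$ and $\eta=\eta(\lambda)$. Let the box $B$ be a union of cells, and let $\tau_B$ be the first time at which $\Pi^*$ occupies $k=\lceil Kb^D\rceil$ cells of $B$. Then*

$$\mathbb P(|\tau_B/\lambda-1|>v)\lesssim\exp(-cKb^D\eta^2v^2),\qquad 0<v\le\eta/2.$$

*Proof.* Concavity gives $\Lambda((1-v)\lambda)\le K-v\eta K$ and $\Lambda'(\lambda/2)\le2K/\lambda$. By log-convexity,

$$\frac{\Lambda'((1+v)\lambda)}{\Lambda'(\lambda)}\ge\Big(\frac{\Lambda'(\lambda)}{\Lambda'(\lambda/2)}\Big)^{2v}\ge(\eta/2)^{\eta}>\frac13 .$$

Hence $\Lambda((1+v)\lambda)\ge K+v\eta K/3$.

The number of occupied cells of $B$ at time $t$ has mean $b^D\Lambda(t)$. If $\tau_B<(1-v)\lambda$, it is at least $Kb^D$ at time $(1-v)\lambda$. If $\tau_B>(1+v)\lambda$, it is less than $Kb^D$ at time $(1+v)\lambda$. Each case requires a deviation of at least $v\eta Kb^D/3$ from a mean of at most $2Kb^D$. Apply (7). □

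**Lemma 11.** *Let $K=\Lambda(\lambda)\ge1$ and $\eta=\eta(\lambda)\ge K^{-\gamma/8}$. For every $v>0$,*

$$\mathbb P\big(t_n\ge2H\lambda\ \text{ and }\ |\hat r_{K,s}(x)-r(x)|>v\eta^{-1}K^{-\beta}\big)\lesssim e^{-cv^2}+K^{-1}.$$

*Proof.* We may assume that $K$ and $v$ exceed large constants. Since $s\ge1$, each of

$$\frac1D-\frac1{2s+d},\qquad\frac{s}{2s+D},\qquad\frac1D+\frac{s-1}{2s+D}-\beta$$

is at least $2\gamma$. For the last one, note that it equals $\frac{s}{2s+D}\big(\frac2D-\frac1{2s+d}\big)$. Therefore

$$b/h_1\le b/h\lesssim K^{-\gamma},\qquad K^\gamma h_1^s\lesssim K^{-\gamma},\qquad K^\gamma bh_1^{s-1}\lesssim K^{-\beta}.\tag{8}$$

For positive mesh we have $K\le\ell^{-D}$, so $b\ge R\ell$ and the boxes are unions of cells. For both kinds of noise, the $\tau_B$ are therefore identically distributed, and independent within each of the $2^D$ parity classes of boxes.

Rescaling all times, or all $W_B$, by a common factor does not change the estimator. We may thus replace $\Gamma_i$ by $t_i$ and take $W_B=\lambda/T_B$. Until Step 4, we run (4) on the infinite sample.

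*Step 1. A good event.* Put $\zeta_B=\lambda/\tau_B$ if $|\tau_B/\lambda-1|\le\eta/2$, and $\zeta_B=1$ otherwise. By Lemma 10 and $Kb^D\eta^4\gtrsim K^{\gamma/2}$, the first case holds in all boxes except with probability $O(1/K)$.

Let $\bar\zeta=\mathbb E\zeta_B\in[2/3,2]$ and $\Delta_B=g(z_B)(\zeta_B-\bar\zeta)$. Lemma 10 shows that $\Delta_B$ is sub-Gaussian with variance parameter $O(1/(Kb^D\eta^2))$. Apply Lemma 2(iii) within each parity class. It follows that $S_{h_1}\Delta(z)$ is sub-Gaussian with variance parameter

$$O\big(1/(Kh_1^D\eta^2)\big)=O(K^{\gamma/4}h_1^{2s}).$$

Lemma 2(ii) and a union bound give $\|S_{h_1}\Delta\|_\infty\le K^\gamma h_1^s$ except with probability $O(1/K)$. We work on the intersection of these two events.

*Step 2. The iterations.* Suppose that $\hat g_l>0$, and let $o_l$ be the largest oscillation of $\ln(\hat g_l/g)$ on a box. Initially $o_0\lesssim b$. For $Z_i\in B$,

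$$t_i\frac{\hat g_l(Z_i)}{\hat g_l(z_B)}=\frac{t_ig(Z_i)}{g(z_B)}\cdot\frac{(\hat g_l/g)(Z_i)}{(\hat g_l/g)(z_B)} .$$

The waiting time is a monotone and homogeneous function of the assigned times. Hence $g(z_B)T_B(\hat g_l)/\tau_B\in[e^{-o_l},e^{o_l}]$. This holds pathwise, so the dependence of $\hat g_l$ on the data causes no difficulty. If $o_l\le1$, we obtain

$$W_B(\hat g_l)=\bar\zeta g(z_B)+\Delta_B+O(o_l).\tag{9}$$

Put $\delta_l=K^\gamma h_1^s+o_l$, and consider a cube of side $h_1$ with Taylor polynomial $T$. By (9) and Lemma 2, $\hat g_{l+1}-\bar\zeta T$ is a polynomial bounded by $C\delta_l$. Thus $\hat g_{l+1}-\bar\zeta g$ is $O(\delta_l)$ on the cube and has Lipschitz constant $O(\delta_l/h_1)$. For small $\delta_l$ this gives $\hat g_{l+1}/g\ge1/2$ and

$$o_{l+1}\lesssim(b/h_1)\,(K^\gamma h_1^s+o_l)\lesssim K^{-\beta}+K^{-\gamma}o_l,$$

by (8). By induction all $\delta_l$ are small, and $o_L\lesssim K^{-\beta}$ because $\gamma L=1$.

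*Step 3. The regression function.* For $\phi=\rho$ and $\phi=1$, (9) and Lemma 2 yield

$$\int\phi(y)\hat g(x,y)\,dy=\bar\zeta\int\phi(y)g(x,y)\,dy+\int\phi(y)S_h\Delta(x,y)\,dy+O(K^{-\beta}).$$

The last integral combines $h^d/b^D$ variables $\Delta_B$ with deterministic weights $O(b^D/h^d)$. It is therefore sub-Gaussian with variance parameter $O(1/(Kh^d\eta^2))=O(\eta^{-2}K^{-2\beta})$. The factor $\bar\zeta$ cancels in the ratio, and $\bar\zeta\int g(x,y)dy\ge2/(3H)$. This gives the required bound when $v\eta^{-1}K^{-\beta}\le2\|\rho\|_\infty$. Otherwise it holds by truncation.

*Step 4. The finite sample.* By the identity in Step 2, an observation in $B$ whose assigned time is at most $T_B(\hat g_l)$ satisfies

$$t_i\le e^{2o_l}\tau_B/g(Z_i)\le2H\lambda.$$

If $t_n\ge2H\lambda$, all such observations are among the first $n$. By induction on $l$, the finite and infinite samples then give the same estimator. □

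For the lower bounds, choose $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $\int\rho\chi=1$. This is possible because $\rho$ is not constant. Choose also $\phi_0\in C_c^\infty(\mathbb R^d)$ with $\phi_0(0)=1$. For $0<h\le1$ and $\delta=c_0h^s$, put

$$\theta^*(x',y)=\delta\,\phi_0\big((x'-x)/h\big)\chi(y).\tag{10}$$

Under C4 there is $\kappa\ge1$ with $\mathbb P(\Gamma_n>\kappa n\,\omega(Q))\le1/4$ for all $n$. Let $\mathbb Q_\theta$ be the law of the process with conditional intensity $e^{\theta(z)}\omega(dz)\,dt$ on $Q\times(0,\kappa n]$.

**Lemma 12.** *Let $c_0$ and $c_1$ be small enough. Suppose that $\|\theta\|_{C^s}\lesssim c_0$, $\|\theta-\theta^*\|_\infty\le c_1\delta$ and $\operatorname{TV}(\mathbb Q_0,\mathbb Q_\theta)\le1/4$. Then $g_0=1$ and $g_1=e^\theta/\int_Qe^\theta$ belong to $\mathcal G(s,H)$. For every estimator, the probability of an error of at least $\delta/4$ is at least $1/4$ under one of them.*

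*Proof.* Membership follows from $\|g_1-1\|_{C^s}\lesssim c_0$ and $H>1$. Expanding (1) shows that the two values of $r(x)$ differ by $\delta+O(\delta^2+c_1\delta)\ge\delta/2$.

Couple the two processes so that they agree with probability at least $3/4$. Under $\mathbb Q_0$ there are at least $n$ points with probability at least $3/4$. The first $n$ locations form the sample, so the two sample laws are within total variation $1/2$. The two error probabilities therefore sum to at least $1/2$. □

For Thorin noise put $p(u)=e^u\Lambda'(e^u)$, so that (6) becomes $N(t)=\int_{-\infty}^{\ln t}(p')^2/p\,du$. Let $q_m(u)$ be the expected number of points of $Q$ hit exactly $m$ times by a Poisson process of conditional intensity $e^u\omega$. The next lemma shows that the full counts carry at most a constant times the information in the times of first appearance.

**Lemma 13.** *For Thorin noise, $0<p'\le p$, $|p''|\le p'$, and $|p^{(j)}|\le C_jp'$ for $j\ge1$. Moreover, $N(at)\le a^2N(t)$ for $a\ge1$, and*

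$$\sum_{m\ge1}\frac{q_m'(u)^2}{q_m(u)}\le184\,N(e^u).\tag{11}$$

*Proof.* With $\pi=e^u/(e^u+v)$ we have $p(u)=b_0e^u+\int\pi\,d\mathcal U$. Every derivative of $\pi$ in $u$ is $\pi(1-\pi)$ times a polynomial in $\pi$, and the first two polynomials are $1$ and $1-2\pi$. This proves the derivative bounds. Put $\Psi=(p')^2/p$. Then $(\ln\Psi)'\le2$, which gives $N(at)\le a^2N(t)$.

Integrating the Poisson probabilities against $\nu$ gives $q_1=p$ and $q_m=m^{-1}\int\pi^m\,d\mathcal U$ for $m\ge2$. Fix $m\ge2$, and put $y=mve^{-u}$ and $\bar u=u-\ln m$. Then $\pi=(1+y/m)^{-1}$, and

$$E:=mq_m=\int\pi^m\,d\mathcal U,\qquad E':=mq_m'=\int y\pi^{m+1}\,d\mathcal U,$$

$$p(\bar u)=b_0e^{\bar u}+\int\frac{d\mathcal U}{1+y},\qquad p'(\bar u)=b_0e^{\bar u}+\int\frac{y\,d\mathcal U}{(1+y)^2}.$$

The binomial formula gives $\pi^{m+1}\le2(1+y)^{-2}$ and $\pi^{m+2}\le6(1+y)^{-3}$. Together with the Cauchy–Schwarz inequality, this yields

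$$E'\le2p'(\bar u),\qquad (E')^2/E\le\int y^2\pi^{m+2}\,d\mathcal U\le6p'(\bar u).$$

Splitting the integral at $y=1$ and using $\pi^m\ge e^{-y}$ gives $p(\bar u)\le eE+2p'(\bar u)$. Therefore

$$p(\bar u)(E')^2/E\le(4e+12)\,p'(\bar u)^2 .$$

It follows that $(q_m')^2/q_m\le23\,\Psi(u-\ln m)/m$, which also holds for $m=1$. Finally, $(\ln\Psi)'\le2$ and $1/m\le2\ln(1+1/m)$ give

$$\frac{\Psi(u-\ln m)}m\le8\int_{u-\ln(m+1)}^{u-\ln m}\Psi .$$

Summing over $m$ proves (11). □

## 4. Proof of Theorems

*Proof of Theorem 3.* Let $M(t)$ be the number of cells of $Q$ occupied by $\Pi$ by time $t$. Then $M_n=M(t_n)$ and $\Lambda(t/H)\le\mathbb EM(t)\le\Lambda(Ht)$.

Put $\lambda_j=\Lambda^{-1}(2^j)$ if $2^j\le\Lambda(\infty)/2$, and $\lambda_j=\infty$ otherwise. By (3), $\mathbb EM(2H\lambda_{j+1})\le4H^22^j$, whether or not $\lambda_{j+1}$ is finite. Also $\mathbb EM(\lambda_j)\ge2^j/H$ when $\lambda_j<\infty$.

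For an integer $j_0\ge0$, let $\mathcal A$ be the event that, for every $j\ge j_0$,

$$M(2H\lambda_{j+1})<8H^22^j,\qquad\text{and}\qquad M(\lambda_j)\ge1\ \text{ if }\lambda_j<\infty.$$

By (7), $\mathbb P(\mathcal A^c)\lesssim2^{-j_0}$. Since $M(t_n)\ge8H^22^{\hat\jmath}$, on $\mathcal A\cap\{\hat\jmath\ge j_0\}$ we have

$$t_1\le\lambda_{\hat\jmath}\le\hat\lambda:=\Lambda^{-1}(\hat K)\le\lambda_{\hat\jmath+1}\le\frac{t_n}{2H}.\tag{12}$$

(i) We may assume that $n$ is large. Let $j_0$ be the least integer with $2^{j_0}\ge(\ln n)^{12L}$. Then $M_n\ge(\ln n)^{13L}$ implies $j_0\le\hat\jmath\le\log_2n$.

The randomization $\xi$ avoids levels at which the singleton share is small. Indeed, $d\ln\Lambda=\eta\,d\ln t$, so on the event in (12),

$$\int_0^1\frac{da}{\eta\big(\Lambda^{-1}(2^{\hat\jmath+a})\big)}=\log_2\frac{\lambda_{\hat\jmath+1}}{\lambda_{\hat\jmath}}\le\log_2\frac{\Gamma_n}{\Gamma_1}.$$

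The right side has mean $O(\ln n)$, and $\xi$ is independent of $\mathcal A$ and $\hat\jmath$. By Markov's inequality, we may assume $\eta(\hat\lambda)\ge(\ln n)^{-3/2}$ at a cost of $O((\ln n)^{-1/2})$ in probability.

Now condition on $\xi$. Consider the levels $K=2^{j+\xi}<\Lambda(\infty)$ with $j_0\le j\le\log_2n$ and singleton share at least $(\ln n)^{-3/2}$. They satisfy the hypothesis of Lemma 11. That lemma applies with each $s_i\le s$, because $\|g\|_{C^{s_i}}\lesssim H$. Use it with $v=\sqrt{\ln n}/(4H)$. There are $O((\ln n)^2)$ pairs $(K,s_i)$, and each fails with probability $O(n^{-c}+(\ln n)^{-12L})$.

Outside these events, (12) and $\hat K\ge M_n/(16H^2)$ show that $r(x)\in I_i$ whenever $s_i\le s$. Let $i^*$ be the last such index. Then $\hat r^{\rm ad}(x)\in I_{i^*}$. Since $\beta'\le1/8$ on $[1,\infty)$ and $M_n\le n$, the length of $I_{i^*}$ is at most

$$2e^{1/8}(\ln n)^2M_n^{-\beta}\le3(\ln n)^2M_n^{-\beta}.$$

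(ii) Fix $\varepsilon>0$. Since $\omega(Q)/H\le\mu\le H\omega(Q)$, C4 gives $\kappa\ge1$ such that $n/\kappa\le t_n\le\kappa n$ with probability at least $1-\varepsilon$. By (3) and (7),

$$\frac{\Lambda(n)}{2H\kappa}\le M_n\le2H\kappa\Lambda(n)$$

with probability at least $1-\varepsilon-o(1)$. This proves the first claim.

On this event, $\hat\jmath$ lies in a deterministic set of bounded size whose least element $j_0$ tends to infinity. On $\mathcal A$, (12) and C5 give $\eta(\hat\lambda)\ge\eta_0$. Condition on $\xi$ and apply Lemma 11 to these boundedly many levels. Letting $n\to\infty$, then $v\to\infty$, then $\varepsilon\to0$ completes the proof. □

*Proof of Theorem 4.* Constants may now depend on $\sigma$ and on the constant $\kappa$ chosen before Lemma 12. Take $h=\Lambda(n)^{-1/(2s+d)}$ in (10), and put $t=\kappa n$. Let $\Lambda^\circ$ be the occupancy function of $\omega^\circ$. On a given cell or atom, $G\ge0$ with probability bounded away from zero. Hence $\Lambda^\circ(t)\lesssim\Lambda(t)\lesssim\Lambda(n)$.

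(i) *Positive mesh.* Put $\theta_m=\theta^*(\ell m)$ and $\theta=\sum_m\theta_m\varphi_m$. The derivatives of a B-spline series are B-spline series whose coefficients are difference quotients. Thus $\|\partial^j\theta\|_\infty\lesssim\delta h^{-|j|}$ for $|j|\le\lceil s\rceil$, and so $\|\theta\|_{C^s}\lesssim c_0$. The $\varphi_m$ form a nonnegative partition of unity, so $\|\theta-\theta^*\|_\infty\lesssim\delta\ell/h$. This is $o(\delta)$, because $\ell\le\Lambda(n)^{-1/D}$ and $2s+d>D$.

Condition on $\omega^\circ$. Call $m$ *heavy* if $t\omega^\circ(\operatorname{supp}\varphi_m)>1$ and *light* otherwise, and split $\theta=\theta^{\rm he}+\theta^{\rm li}$ accordingly. We absorb the heavy part into the Gaussian field. Under $\mathbb Q_\theta$, the process is then generated by a field $\tilde G$ with mean $\theta^{\rm he}$, followed by Poisson sampling from $e^{\tilde G+\theta^{\rm li}}\omega^\circ$.

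By the chain rule and data processing, the conditional Kullback–Leibler divergence is at most

$$\sum_{m\text{ heavy}}\frac{\theta_m^2}{2\sigma^2}+t\int_Q\big(e^{\theta^{\rm li}}-1-\theta^{\rm li}\big)\,\mathbb E[e^{G}]\,d\omega^\circ\ \lesssim\ \sum_m\theta_m^2\min\{1,t\omega^\circ(\operatorname{supp}\varphi_m)\}.$$

Here we used $(\theta^{\rm li})^2\le\sum_{m\text{ light}}\theta_m^2\varphi_m$ and $\mathbb Ee^{G(z)}\le e^{\sigma^2/2}$. Each minimum has mean $O(\ell^D\Lambda^\circ(t))$, and $\ell^D\sum_m\theta_m^2\lesssim\delta^2h^d$. Averaging over $\omega^\circ$ gives

$$\operatorname{KL}(\mathbb Q_0,\mathbb Q_\theta)\lesssim\Lambda(n)\,\delta^2h^d=c_0^2.\tag{13}$$

(ii) *White noise.* Take $\theta=\theta^*$, and call an atom $(z_i,w_i)$ of $\omega^\circ$ in $Q$ heavy if $tw_i>1$. Shift the Gaussian variables of the heavy atoms, and use the Poisson divergence for the other atoms and the diffuse part. The conditional divergence is at most a constant times

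$$\sum_{z_i\in Q}\theta(z_i)^2\min(1,tw_i)+tb_0\int_Q\theta^2.$$

Its mean is $O(\Lambda^\circ(t)\int\theta^2)$, so (13) holds again.

In both cases, Pinsker's inequality gives $\operatorname{TV}(\mathbb Q_0,\mathbb Q_\theta)\le1/4$ for small $c_0$. Lemma 12 applies with $\delta=c_0\Lambda(n)^{-\beta}$. Optimality under C5 follows from Theorem 3(ii). □

*Proof of Theorem 5.* (i) *Lower bound.* Under $\mathbb Q_\theta$, the distinct locations and their multiplicities form a Poisson process on $Q\times\{1,2,\dots\}$ with intensity $q_m(u+\theta(z))\,dz$, where $u=\ln(\kappa n)$. Given these, the arrival times are uniform and carry no information on $\theta$.

Poisson processes with intensities $f_0,f_1$ have Hellinger affinity $\exp(-\frac12\int(\sqrt{f_0}-\sqrt{f_1})^2)$. For $\theta=\theta^*$ with $|\theta|\le1$, the Cauchy–Schwarz inequality and Lemma 13 therefore give

$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_\theta)^2\le\int_Q\sum_m\Big(\sqrt{q_m(u+\theta(z))}-\sqrt{q_m(u)}\Big)^2dz\lesssim N(e\kappa n)\int_Q\theta^2\lesssim\kappa^2N(n)\,\delta^2h^d.$$

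If $N(\infty)=\infty$, take $h=N(n)^{-1/(2s+d)}$ and $c_0$ small. Lemma 12 shows that $N(n)^{-\beta}$ is a lower rate.

If $N(\infty)<\infty$, take $h=1$ and $c_0$ small. The two densities in Lemma 12 then do not depend on $n$, and no estimator is consistent at both.

(ii) *Removing the random normalization.* Suppose that $N(\infty)=\infty$. Assign to $Z_i$ the time $\Gamma_ie^{\xi}$. The resulting process is observed up to time $n/2$ with probability tending to one. Given $(\omega,\xi)$, its intensity is $e^ag(z)\omega(dz)\,dt$, where $a=-\xi-\ln\mu$.

Given $\omega$, the variable $a$ has density at most $1$. Thus every event $\mathcal E$ concerning this process satisfies

$$\mathbb P(\mathcal E)\le\mathbb P(|a|>a_0)+\int_{-a_0}^{a_0}\mathbb P_{a'}(\mathcal E)\,da',\tag{14}$$

where $\mathbb P_{a'}$ is the law with the deterministic value $a'$ in place of $a$. The first term tends to zero as $a_0\to\infty$, uniformly in $n$ and $g$. It therefore suffices to attain the rate uniformly over deterministic $|a|\le a_0$, with an estimator that does not use $a$ or $a_0$. Constants below may depend on $a_0$.

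(iii) *Upper bound.* Put $\theta=a+\ln g$. Let the $z_i$ be the distinct locations and $u_i$ the logarithms of their times of first appearance. The locations seen by time $t$ have intensity $\Lambda(te^{\theta(z)})\,dz$. By the marking theorem, the pairs $(z_i,u_i)$ form a Poisson process of intensity $p(u+\theta(z))\,dz\,du$.

Put $u_*=\ln(n/2)$, $N=N(n/2)\asymp N(n)$, and

$$J(u)=\frac{p'(u)}{p(u)}\mathbf 1_{\{u\le u_*\}},\qquad A(v)=\frac1N\int J(u)\big[p(u+v)-p(u)\big]du.$$

Then $0\le J\le1$, $\int Jp=p(u_*)$ and $\int J^2p=N$. By Lemma 13, a shift by $v$ changes $p$ and $p'$ by a factor between $e^{-|v|}$ and $e^{|v|}$. Hence

$$A(0)=0,\qquad e^{-|v|}\le A'(v)\le e^{|v|},\qquad|A^{(j)}(v)|\le C_je^{|v|}\quad(j\ge1).\tag{15}$$

So $F=A\circ\theta$ has bounded $C^s$ norm, uniformly in $n$. Choose a dyadic $h\asymp N^{-1/(2s+d)}$ and define

$$\hat F(z)=\frac1N\Big(\sum_iP_h(z,z_i)J(u_i)-p(u_*)\Big),\qquad\tilde g=\exp\big(A^{-1}(\hat F)\big).$$

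Let $\tilde r(x)$ be the ratio (1) computed from $\tilde g$, or $0$ if it is undefined.

The mean of $\hat F$ is the projection of $F$ onto $\mathcal V_h$, which is $F+O(h^s)$. By Campbell's formula, the cumulant of $\hat F(z)$ of order $j\ge2$ is $O((Nh^D)^{1-j})$. Since $(Nh^D)^{-1}\asymp h^{2s-1}$ and $s\ge1$,

$$\mathbb E(\hat F-F)^2\lesssim h^{2s-1}\le h^s,\qquad\mathbb E(\hat F-\mathbb E\hat F)^4\lesssim h^2.\tag{16}$$

The line $\{x\}\times[0,1)$ meets $1/h$ cubes. The fourth moment bound and Lemma 2(ii) therefore show that $\sup_y|\hat F-F|(x,y)\to0$ in probability. By (15), with probability tending to one, $\tilde g$ is defined on this line and

$$\tilde g-e^\theta=\frac{e^\theta}{A'(\theta)}(\hat F-F)+O\big((\hat F-F)^2\big).$$

Integrate in $y$ against $\rho$ or $1$. The quadratic term has mean $O(h^s)$ by (16), and the linear term has mean $O(h^s)$. After integration, the kernel of the linear term is $O(h^{-d})$ and is supported on a set of volume $h^d$. Its variance is therefore $O(1/(Nh^d))=O(h^{2s})$.

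Both integrals in (1), multiplied by $e^a$, are thus estimated with error $O(h^s)$ in probability, uniformly in $g$ and $|a|\le a_0$. The factor $e^a$ cancels in the ratio. By (14), $\tilde r$ attains $h^s\asymp N(n)^{-\beta}$. □
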